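# On the interplay between foresight, driver abundance and monopoly pricing in ride-hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walunj, Singhal, Nair and Kavitha model two competing ride-hailing platforms as two-sided queues, between which passengers split according to blocking probability. In their model, prices collapse towards zero once each platform has enough patient drivers to serve the whole market. We ask what happens in that regime when the platforms revise prices in turn and have a small discount factor $\delta$.

The prediction is reversed. Suppose that $0<\delta\le 1/6$, that at least a fraction $2\delta^2$ of passengers refuse the monopoly price, and that the driver abandonment rate $\beta>0$ is small enough. Then, with continuous prices, *every* subgame perfect equilibrium, pure or mixed, keeps the price near the monopoly price in all but an exponentially small long-run fraction of periods. The price still cycles forever, and we compute the exponential order of the mean cycle length. When drivers are slightly less abundant, we find the discount factor at which the reversal sets in, to first order. It follows that adding drivers can raise prices and reduce the number of passengers served.

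**Keywords:** ride-hailing platforms, two-sided queues, Wardrop equilibrium, equilibrium cycle, alternating moves, subgame perfect equilibrium

## 1 Introduction

A platform that undercuts its rival attracts passengers, but it also runs out of drivers more often. Walunj et al. [1] capture this trade-off with a queueing model, and solve the resulting one-shot game when drivers are infinitely patient. The solution depends on the driver-passenger ratio $\rho$. For small $\rho$ there is a pure equilibrium. For intermediate $\rho$ there is an *equilibrium cycle*, an interval over which alternating responses oscillate. As $\rho\uparrow1$ this interval shrinks to zero, and for $\rho\ge1$ prices near zero form approximate equilibria.

The oscillations in [1] come from platforms that move in turn and ignore the future. We ask whether the collapse of the cycle survives a little foresight and, if it does not, where the price then spends its time.

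Two effects determine the answer. First, a platform that earns almost nothing loses almost nothing by restoring a high price, and it gains two periods later. Second, to capture the market a platform must undercut by enough to compensate passengers for the extra risk of finding no driver. This risk is exponentially small, and its exponent grows with the price. A price war therefore advances exponentially more slowly near its top than further down. The main work is to show that history-dependent rewards and punishments cannot undo these effects.

We establish the following, in each case for all sufficiently small $\beta>0$.

- For $\rho\ge1$ and $0<\delta\le1/6$, every subgame perfect equilibrium (SPE) cycles forever. The price falls below $3\delta^2$ times the monopoly price, and is then restored to at least approximately the monopoly price (Theorem 1).
- If, in addition, at least a fraction $2\delta^2$ of passengers refuse the monopoly price, then long-run prices, revenues and service levels are close to those of a monopoly in every SPE (Theorem 2). Both theorems extend to an explicit range of $\rho<1$.
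- For $\rho$ just below one, prices instead stay low when $\delta$ is below a threshold (Theorem 3). As $\rho\uparrow1$, the threshold is asymptotic to the square root of the ratio of one platform's static equilibrium revenue to the industry's monopoly revenue (Corollary 1).
- For $\rho\ge1$, Theorems 1 and 2 also hold under the pick-up time metric of [1]. Theorem 1 also holds on fine price grids (Theorem 4).

Section 2 sets up the model. Sections 3 and 4 treat the two sides of the threshold, and Section 5 treats the extensions. Section 6 compares the outcomes, and Section 7 concludes. Proofs are in the appendices.

### Literature Review

The equilibrium cycle is introduced in [1] and developed as a solution concept in [2]. It is defined through one-shot payoffs, and it does not specify how time is distributed over the cycle. The limiting game of [1] is a capacity-constrained price game of the kind studied in [3], whose oscillations go back to Edgeworth. Cycles caused by strategic drivers are analysed in [4].

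The closest work is that of Maskin and Tirole [5], from whom we take the alternating-move game and the idea that a firm relents in order to restart a price war. For patient firms on a price grid, they construct both constant-price and cyclic Markov equilibria, and show that Markov equilibrium profits are bounded away from zero. Wallner [6] obtains cycles with high average profits over a finite horizon with Markov strategies. Noel [7] computes Markov equilibria with capacity constraints and other frictions.

Asynchronous moves are known to force outcomes in other settings. Examples are pure coordination games with patient players [8], and Markov equilibria of games in which sellers commit to pricing algorithms [9]. Diamond [10] shows that a small search cost can produce monopoly pricing, through a different mechanism. Our bound on the spread of equilibrium values follows the idea of Shaked and Sutton [11].

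To our knowledge, none of this work shows that *all* subgame perfect equilibria between *impatient* price setters yield nearly monopoly prices in the long run.

## 2 Model and Preliminaries

### 2.1 Platforms and the passenger split

We use the model of [1], with time measured so that each platform's effective driver arrival rate is one. Passengers then arrive at total rate $\Lambda=1/\rho$, and waiting drivers abandon at rate $\beta>0$. A passenger accepts the price $\phi\in[0,\phi_h]$ with probability $f(\phi)$.

**A.1** $f$ is differentiable, strictly concave and strictly decreasing on $[0,\phi_h]$.

**A.2** $f(0)=1$ and $f(\phi_h)>0$.

A platform with price $\phi$ and passenger rate $\lambda$ has *load* $x=\lambda f(\phi)$. By [1, Lemmas 1 and 3], it has no waiting driver with probability

$$\mathcal U(x)=\Big(\sum_{n\ge0}\mu_n(x)\Big)^{-1},\qquad \mu_n(x)=\prod_{k=1}^n\frac1{x+k\beta}.$$

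It matches rides at rate $q=x(1-\mathcal U(x))$ and earns revenue at rate $\phi q$.

The Wardrop split equalizes the service probabilities $f(\phi)(1-\mathcal U(x))$ of the two platforms. If this is impossible, all passengers use the better platform. Since $\mathcal U$ is continuous and strictly increasing, the split is unique and continuous in the prices. We write $\mathcal M(\psi,\phi)$ for the revenue rate of a platform that charges $\psi$ against $\phi$.

Let $D(\phi)=\Lambda f(\phi)$ and $\Pi(\phi)=\phi D(\phi)$. The function $\Pi$ is strictly concave. Its maximizer $\phi_m$ is the *monopoly price*, and we set $\Pi_m=\Pi(\phi_m)$. Strict concavity of $f$ and $\Pi'(\phi_m)\ge0$ give

$$1<f(\phi_m)-\phi_mf'(\phi_m)\le2f(\phi_m).$$

Throughout, each platform has enough drivers to serve the demand at the monopoly price:

**A.3** $\rho>f(\phi_m)$. In particular, $\Lambda<2$.

Let $\phi_0<\phi_m$ solve $f(\phi_0)=\rho$ if $\rho<1$, and let $\phi_0=0$ otherwise.

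### 2.2 Alternating-move pricing game

An initial price $p_0$ is given. In periods $t=1,2,\dots$ the platforms move in turn. The mover posts $p_t$ and earns $\mathcal M(p_t,p_{t-1})$, while its rival earns $\mathcal M(p_{t-1},p_t)$. As in the dynamics of [1, Section 6.3], each period is thus long enough for stationary revenue rates to apply.

Each platform maximizes expected revenue with discount factor $\delta$. The case $\delta=0$ is the alternating best response dynamics of [1].

Strategies may depend on the whole history. They are either pure or Borel measurable behaviour strategies. A perfect-information game with compact action sets and payoffs continuous in the product topology has a pure SPE [12], so an SPE exists here.

We call a move a *cut* if $p_t<p_{t-1}$, and a *raise* otherwise. A *restoration* is a period with $p_{t-1}\le\phi_m/2<p_t$.

### 2.3 Patient drivers

Below, $o(1)$ denotes a quantity that vanishes as $\beta\downarrow0$ with $f,\rho,\delta$ fixed, uniformly over prices, histories and equilibria. The next three lemmas are proved in Appendix A.

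**Lemma 1.**

1. $x(1-\mathcal U(x))\le\min\{x,1\}$, and $\mathcal U(x)\to(1-1/x)^+$ uniformly on $[0,2]$.
2. For fixed $x\in(0,1)$, $\mathcal U(x)=\exp(-(I(x)+o(1))/\beta)$, where $I(x)=1-x+x\log x$.

The limiting revenues of the lower-priced and the higher-priced platform are, respectively,

$$L(\phi)=\phi\min\{1,D(\phi)\},\qquad H(\phi)=\phi\,(D(\phi)-1)^+.$$

Note that $L+H=\Pi$, that $H\le L$, and that $H$ vanishes on $[\phi_0,\phi_h]$.

**Lemma 2.** There is $\eta_\beta=o(1)$ such that, for all $\psi\le\phi$:

1. $\mathcal M(\psi,\phi)\le L(\psi)$ and $\mathcal M(\psi,\phi)+\mathcal M(\phi,\psi)\le\max\{\Pi(\psi),\Pi(\phi)\}$.
2. If $\phi-\psi\ge\eta_\beta$, then $\mathcal M(\psi,\phi)=L(\psi)+o(1)$ and $\mathcal M(\phi,\psi)=H(\phi)+o(1)$.
3. $\mathcal M(\phi,\psi)\le\max\{H(\phi),\Pi(\psi)/2\}+o(1)$.
4. $\mathcal M(\phi,\psi)\ge H(\phi)-o(1)$ and $\mathcal M(\psi,\phi)\ge H(\psi)-o(1)$.

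Let $\bar L(\phi)=L(\min\{\phi,\phi_m\})$, which is the running maximum of $L$. Define the *loss* of a reply $\psi\le\phi$ as

$$\ell(\psi,\phi)=\bar L(\phi)-\mathcal M(\psi,\phi)\ge0.$$

For $\phi>\phi_0$, let $J(\phi)=I(D(\phi))$. This function is positive, continuous and strictly increasing. The next lemma measures how far a platform must undercut.

**Lemma 3.**

1. Fix $a\in(\phi_0,\phi_m]$. Every $\phi\ge a$ admits a cut with loss at most $\exp(-(J(a)-o(1))/\beta)$.
2. Fix $x\in(\Lambda/2,1)$. If a platform charging $\psi\le\phi$ against $\phi$ matches rides at rate at least $x$, then $\phi-\psi\ge\exp(-(I(x)+o(1))/\beta)$.

## 3 Duopoly with abundant drivers

Define

$$\chi=\frac{\max_\phi H(\phi)}{\Pi_m},\qquad \omega=\frac{\Pi(\phi_0)}{\Pi_m}.$$

For $\rho<1$, the numerator of $\chi$ is each platform's payoff in the static mixed equilibrium [1, Lemma 5]. Both ratios tend to zero as $\rho\uparrow1$, and both vanish for $\rho\ge1$. This section assumes that

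$$\delta>0\quad\text{and}\quad(1+\delta)^2\chi\le\delta^2(1-6\delta-6\omega).\tag{1}$$

For $\rho\ge1$, condition (1) is simply $0<\delta\le1/6$. The following theorems are proved in Appendix B.

**Theorem 1.** Assume (1). For every $\epsilon>0$ there is $\bar\beta>0$ such that, for $0<\beta\le\bar\beta$, every SPE and every $p_0$, the following hold almost surely.

1. $p_t<p_{t-1}$ whenever $p_{t-1}\ge3\delta^2\phi_m$.
2. There are infinitely many restorations $\tau_1<\tau_2<\cdots$. Each satisfies $p_{\tau_n-1}<3\delta^2\phi_m$ and $p_{\tau_n}>\phi_m-\epsilon$.

Thus the cycle covers almost the whole range between zero and the monopoly price. Our main result shows that it spends almost all of its time at the upper end.

**Theorem 2.** Assume (1) and $2\delta^2\le1-f(\phi_m)$. For every $\epsilon>0$ there are $c,\bar\beta>0$ such that, for $0<\beta\le\bar\beta$, every SPE and every $p_0$, the following hold almost surely.

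1. The price concentrates at $\phi_m$:
$$\limsup_{T\to\infty}\frac1T\,\#\{t\le T:|p_t-\phi_m|>\epsilon\}\le\exp(-c/\beta).$$
2. All limit points of each platform's time-average revenue lie within $\epsilon$ of $\Pi_m/2$. All limit points of the time-average fraction of passengers served lie within $\epsilon$ of $f(\phi_m)$.
3. All limit points of the mean cycle length $\tau_n/n$ lie between $\exp((J(\phi_m)-\epsilon)/\beta)$ and $\exp((J(\phi_m)+\epsilon)/\beta)$.

The mechanism has three parts.

- At high prices, every equilibrium move is a cut. A platform accepts a loss only if its continuation value compensates it, and differences in continuation values must be financed by later losses. For small $\delta$ this relation is a contraction, so losses are exponentially small.
- Near a high price $\phi$, a cut therefore has size roughly $\exp(-J(\phi)/\beta)$. Since $J$ increases, the top of the descent dominates the time average.
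- At low prices we do not determine play exactly. However, restoring $\phi_m$ is worth about $\delta^2\Pi_m$. This option limits how long an equilibrium can stay at low prices.

## 4 Duopoly with insufficient foresight

When $\rho<1$, a platform can secure about $\chi\Pi_m$ per period by serving the passengers that its rival cannot. This competes with the delayed gain of about $\delta^2\Pi_m$ from a restoration. The next theorem shows that prices stay low when the first option is better (proof in Appendix C).

**Theorem 3.** Fix $\epsilon>0$. For all sufficiently small $\beta>0$, every SPE and every $p_0$, the following hold almost surely.

1. If $5/6\le\rho<1$, $0\le\delta\le1/6$ and $\delta^2<\chi$, then for all large $t$ we have $p_t<\phi_0$, and the fraction of passengers served is at least $\rho-\epsilon$.
2. If $\rho\ge1$ and $\delta=0$, then $p_t<\epsilon$ for all large $t$.

As $\rho\uparrow1$, the bound $\phi_0$ tends to zero and the thresholds in Theorems 2 and 3 agree to first order.

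**Corollary 1.** Fix $\eta>0$ and $0<\bar\delta<1/6$ with $2\bar\delta^2\le1-f(\phi_m)$. For all $\rho<1$ close enough to one:

- Theorem 3(1) applies when $\delta<\sqrt\chi$.
- Theorem 2 applies when $(1+\eta)\sqrt\chi\le\delta\le\bar\delta$.

## 5 Pick-up time and price grids

The pick-up time metric of [1, Section 5] has parameters $\alpha\in(0,1)$ and $\bar N<\infty$. It replaces $\mathcal U$ in the Wardrop split by

$$\tilde{\mathcal U}(x)=\mathcal U(x)\Big(1+\alpha\sum_{n=1}^{\bar N}\frac{\mu_n(x)}n\Big).$$

Matching rates are still computed from $\mathcal U$. The following theorem is proved in Appendix D.

**Theorem 4.**

1. For $\rho\ge1$, Theorems 1 and 2 hold under the pick-up time metric, for any fixed $\alpha$ and $\bar N$.
2. Theorem 1 holds when prices are restricted to any sufficiently fine finite grid in $[0,\phi_h]$. For $\rho\ge1$, this includes $\beta=0$ with Bertrand payoffs, where the cheaper platform earns $\Pi$ at its own price and ties are split equally.

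The last case is the game of [5], here with impatient firms and no Markov restriction. So the shape of the cycle does not depend on the queues. They are needed for the concentration in Theorem 2, which we do not claim on a grid.

## 6 Comparisons

The table summarizes the case $\rho\ge1$ as $\beta\downarrow0$. For alternating moves, the entries are long-run averages.

| Interaction | Price | Revenue per platform |
|---|---|---|
| One-shot competition (approximate equilibrium) [1] | $0$ | $0$ |
| Alternating moves, $\delta=0$ | $0$ | $0$ |
| Alternating moves, $\delta$ as in Theorem 2 | $\phi_m$ | $\Pi_m/2$ |
| Cooperation [1] | $\phi_m$ | $\Pi_m/2$ |

Now take the example of [1], with prices rescaled so that $f(\phi)=1-\phi^2$ and $1/\sqrt3\le\phi_h<1$. Here $f(\phi_m)=2/3$, so for $\rho\ge1$ Theorem 2 covers all $\delta\in(0,1/6]$. For $2/3<\rho<1$,

$$\chi=(1-\rho)^{3/2},\qquad \phi_0=\sqrt{3(1-\rho)}\,\phi_m.$$

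The critical discount factor is therefore asymptotic to $(1-\rho)^{3/4}$.

Fix $\delta=0.1$ and let $\beta\downarrow0$.

- At $\rho=0.95$, every equilibrium eventually charges less than $0.39\,\phi_m$, and at least $95\%$ of passengers are served.
- At $\rho=1$, every equilibrium charges about $\phi_m$ almost all the time, and two thirds of passengers are served.

About five percent more drivers thus raise the long-run price by a factor of more than $2.5$.

## 7 Concluding Remarks

With abundant and patient drivers, the competitive prediction of [1] does not survive small positive foresight under alternating moves. The platforms undercut each other in almost every period, and still earn nearly the cooperative revenue.

Theorem 2 is a long-run statement, and it relies on price changes that are exponentially small in $1/\beta$. We have not treated $\delta>1/6$, the window between the two thresholds of Corollary 1, or asymmetric platforms. It would also be interesting to know whether the reversal survives a third platform, since a restoration then needs two platforms to relent.

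## Appendix A: Proofs related to Section 2

In all appendices, we choose the unit of money so that $\Pi_m=1$.

**Proof of Lemma 1.** (1) Summing $(x+n\beta)\mu_n=\mu_{n-1}$ over $n\ge1$ gives $x(1-\mathcal U(x))\le1$. As $\beta\downarrow0$, the sum $\sum_n\mu_n$ increases to $\sum_nx^{-n}$. Hence $\mathcal U$ decreases to the continuous function $(1-1/x)^+$, and Dini's theorem gives uniformity.

(2) Comparing sums with integrals,

$$-\int_{x+\beta}^{x+(n+1)\beta}\log s\,ds\ \le\ \beta\log\mu_n\ \le\ -\int_x^{x+n\beta}\log s\,ds\ \le\ I(x).$$

For $n=\lfloor(1-x)/\beta\rfloor$, the left side tends to $I(x)$. Also $\mu_n\le\mu_{n-1}/2$ for $n\ge2/\beta$, so $\sum_n\mu_n\le(2/\beta+2)\exp(I(x)/\beta)$. ∎

**Proof of Lemma 2.** We index loads and matching rates by the platform's price. The cheaper platform has positive load, since otherwise its service probability would be strictly larger than its rival's. Hence

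$$f(\psi)(1-\mathcal U(x_\psi))\ge f(\phi)(1-\mathcal U(x_\phi)),\quad\text{with equality if }x_\phi>0.\tag{2}$$

It follows that $x_\phi\le x_\psi$. Since $x_\psi+x_\phi\le D(\psi)$, we get $x_\phi\le D(\psi)/2\le\Lambda/2<1$. By (2) and Lemma 1,

$$q_\psi+q_\phi\ge D(\phi)(1-\mathcal U(x_\phi))=D(\phi)-o(1),\quad\text{with equality if }x_\phi>0.\tag{3}$$

Part 1 follows from $q_\psi\le\min\{1,D(\psi)\}$ and from $q\le\lambda f$ on each platform.

For part 2, first suppose that $\phi-\psi\ge\eta$ for a fixed $\eta>0$.

- If $x_\phi=0$, then $q_\psi=\min\{1,D(\psi)\}+o(1)$. Also (3) gives $D(\phi)\le1+o(1)$, so $H(\phi)=o(1)$.
- If $x_\phi>0$, then (2) and concavity give $\mathcal U(x_\psi)\ge f(\psi)-f(\phi)\ge1-f(\eta)$. Hence $D(\psi)\ge x_\psi>1$ for small $\beta$. Thus $q_\psi=1-o(1)$, and $q_\phi=(D(\phi)-1)^++o(1)$ by (3).

Letting $\eta=\eta_\beta$ decrease to zero slowly enough proves part 2.

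Part 2 implies parts 3 and 4 when $\phi-\psi\ge\eta_\beta$. For smaller gaps, part 3 follows from $q_\phi\le D(\psi)/2$. Part 4 follows from $q_\phi\ge D(\phi)-1-o(1)$ and $q_\psi\ge q_\phi-o(1)$, which are consequences of (3), $x_\psi\ge x_\phi$ and Lemma 1. ∎

**Proof of Lemma 3.** (1) Take $a'\in(\phi_0,a)$, and set

$$u=\mathcal U(D(a')),\qquad \psi=\min\{\phi,\phi_m\}-u/|f'(a')|.$$

For small $\beta$ we have $\psi\ge a'$. Hence $f(\psi)\ge f(\phi)+u$ and $\mathcal U(x_\psi)\le u$. Inequality (2) is then strict, so $x_\phi=0$. Thus $\mathcal M(\psi,\phi)\ge(1-u)\Pi(\psi)$, and the loss is $O(u)$. Apply Lemma 1(2) and let $a'\uparrow a$.

(2) We have $x_\psi\ge x$ and $x_\phi\le\Lambda/2$. By (2),

$$|f'(\phi_h)|(\phi-\psi)\ge f(\psi)-f(\phi)\ge f(\phi_h)\big(\mathcal U(x)-\mathcal U(\Lambda/2)\big).$$

The claim follows from Lemma 1(2), since $I(\Lambda/2)>I(x)$. ∎

## Appendix B: Proofs related to Section 3

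Fix an SPE. For any history $h$, on or off the equilibrium path, let $\phi$ be its last price and let $h\psi$ be its extension by $\psi$. Let $V(h)$ and $W(h)$ be the continuation values of the mover and its rival. Then

$$V(h)=\max_\psi\{\mathcal M(\psi,\phi)+\delta W(h\psi)\},\qquad W(h)=\mathbb E[\mathcal M(\phi,\psi)+\delta V(h\psi)].$$

We call the maximizers *optimal moves*. The expectation is over the mover's choice, which is almost surely optimal.

Both values are nonnegative. Their sum is $S(h)=\mathbb E\sum_{j\ge0}\delta^jR_j$, where $R_j\le1$ is the total revenue $j$ periods after the current one. Since $\bar L+H$ is the running maximum of $\Pi$, Lemma 2(1) gives

$$\mathcal M(\phi,\psi)\le H(\phi)+\ell(\psi,\phi)\qquad(\psi\le\phi).\tag{4}$$

Let $\kappa(\phi)$ be the larger of $\min_{\psi\le\phi}\ell(\psi,\phi)$ and $\max_{\psi\le\phi}(H(\phi)-\mathcal M(\phi,\psi))$. By Lemma 2, $\kappa=o(1)$. For the first term, use the reply $\min\{\phi,\phi_m\}-\eta_\beta$; if this is negative, then $\bar L(\phi)=o(1)$ anyway. In particular,

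$$V(h)\ge\bar L(\phi)-o(1).\tag{5}$$

Finally, set

$$B=\frac\chi{1-\delta}+\frac\delta{(1-\delta)^2},\qquad A=\chi+2\delta B=\frac{1+\delta}{1-\delta}\chi+\frac{2\delta^2}{(1-\delta)^2}.$$

**Lemma 4.** Let $0\le\delta\le1/6$, and let $\psi$ be optimal at $h$.

1. If $\psi$ is a cut, then $\ell(\psi,\phi)\le\delta W(h\psi)+o(1)$.
2. If $\psi$ is a raise, then $V(h)\le\chi+2\delta W(h\psi)+o(1)$.
3. $W(h)\le\frac\chi{1-\delta}+\mathbb E\sum_{j\ge1}j\delta^jR_j+o(1)\le B+o(1)$.
4. If $\psi$ is a raise, then $V(h)$ and $\bar L(\phi)$ are at most $A+o(1)$.

*Proof.* Part 1 follows from (5). For a raise, (5) gives $\Pi(\phi)\le V(h)+\chi+o(1)$. By Lemma 2(3),

$$V(h)\le\max\{\chi,(V(h)+\chi)/2\}+\delta W(h\psi)+o(1),$$

which proves part 2.

After any optimal move, the rival's revenue satisfies $\mathcal M(\phi,\psi)\le\chi+2\delta W(h\psi)+o(1)$. For a cut, this follows from (4) and part 1. For a raise, it follows from $\mathcal M(\phi,\psi)\le L(\phi)$, (5) and part 2. Therefore

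$$W(h)\le\chi+\delta\,\mathbb E W(h\psi)+\delta\,\mathbb E S(h\psi)+o(1).$$

Iterating gives part 3. Part 4 follows from parts 2 and 3 and (5). ∎

For the rest of this appendix, assume (1). Put $r=2(\delta+\omega)$, so that $\delta\le1/6$ and $r\le1/3$. Define $\phi_1\in(\phi_0,\phi_m)$ by $\Pi(\phi_1)=r$. By concavity, $\phi_1\le\phi_m/3$.

Since $H\le\Pi/2$, we have $\chi\le\omega/2$. Using this and (1),

$$A+B\le2.6\chi+1.92\delta<r,\tag{6}$$

$$\frac A{\delta^2}\le\frac{1-6\delta}{1-\delta^2}+\frac2{(1-\delta)^2}\le(1-5.8\delta)+(2+5.3\delta)<3.\tag{7}$$

The next lemma compares equilibrium values with those of an infinitely slow price war, namely

$$X=\frac{\bar L+\delta H}{1-\delta^2},\qquad Y=\frac{H+\delta\bar L}{1-\delta^2}.$$

These functions satisfy $X=\bar L+\delta Y$ and $Y=H+\delta X$.

**Lemma 5.** Fix $a\in[\phi_1,\phi_m)$. For small $\beta$, at every history with $\phi\ge a$, all optimal moves are cuts. Their losses, and also $|W(h)-Y(\phi)|$, are at most $\exp(-(J(a)-o(1))/\beta)$.

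*Proof.* The first claim follows from Lemma 4(4) and (6). Define

$$v(h)=V(h)-X(\phi),\qquad w(h)=W(h)-Y(\phi),\qquad d(\phi)=(\bar L(a)-\bar L(\phi))^+.$$

Let $E<\infty$ be the least nonnegative number such that $|v(h)|,|w(h)|\le d(\phi)+E$ at all histories. We bound $E$ by considering two kinds of history.

*Case 1: some raise is optimal at $h$.* By Lemma 4 and (7), both $V(h)$ and $X(\phi)\le\bar L(\phi)/(1-\delta)$ are at most $3.6\delta^2\le B$ for small $\beta$. Also $W(h)\le B+o(1)$ and $Y(\phi)\le B$. On the other hand, $d(\phi)\ge r-A-o(1)$. By (6), $|v(h)|,|w(h)|\le d(\phi)$ for small $\beta$.

*Case 2: all optimal moves at $h$ are cuts.* Put $F=d(\phi)+E$ and $\kappa=\kappa(\phi)$. Consider any $\psi\le\phi$ with loss $\ell$, and write $\Delta G=G(\phi)-G(\psi)$ for a function $G$.

Both $\bar L+H$ and $\bar L-H$ are nondecreasing; the latter equals $\phi(2-D(\phi))$ below $\phi_0$. Hence $|\Delta H|\le\Delta\bar L\le\ell$. Consequently,

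$$0\le\Delta X\le\frac\ell{1-\delta},\qquad-\ell\le\Delta Y\le\frac\ell{1-\delta},\qquad|v(h\psi)|,|w(h\psi)|\le F+\ell.$$

We also have the identities

$$\mathcal M(\psi,\phi)+\delta W(h\psi)-X(\phi)=-\ell-\delta\Delta Y+\delta w(h\psi),\tag{8}$$

$$\mathcal M(\phi,\psi)+\delta V(h\psi)-Y(\phi)=g-\delta\Delta X+\delta v(h\psi),\tag{9}$$

where $g=\mathcal M(\phi,\psi)-H(\phi)$ lies in $[-\kappa,\ell]$ by (4).

Applying (8) to a reply with loss at most $\kappa$ gives $v(h)\ge-2\kappa-\delta F$. Applying it to an optimal cut gives $v(h)\le-(1-2\delta)\ell+\delta F$. Thus $|v(h)|\le\delta F+2\kappa$, and every optimal cut satisfies

$$\ell\le\frac{2\delta F+2\kappa}{1-2\delta}\le\frac F2+3\kappa.\tag{10}$$

For such a cut, (9) is at most $(1+\delta)\ell+\delta F+\kappa\le\frac34F+5\kappa$ in absolute value. Taking expectations gives the same bound for $|w(h)|$.

Together, the two cases give $E\le\frac34E+\sup_\phi(5\kappa(\phi)-d(\phi)/4)^+$. That is,

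$$E\le\sup_\phi\,(20\kappa(\phi)-d(\phi))^+.\tag{11}$$

Now fix $a'\in(\phi_0,a)$. Prices below $a'$ contribute nothing to (11) for small $\beta$, since $d$ is bounded away from zero there. For $\phi\ge a'$ we have $H(\phi)=0$, so Lemma 3(1) gives $\kappa(\phi)\le\exp(-(J(a')-o(1))/\beta)$. Letting $a'\uparrow a$ and using (10) completes the proof. ∎

Since the mover can always post $\phi_m$, Lemma 5 yields, at every history,

$$V(h)\ge\frac{\delta^2}{1-\delta^2}-o(1).\tag{12}$$

It remains to control the time spent at or below $\phi_1$. Let $\zeta=1-f(\phi_m)<1/2$, and put

$$\bar x=\Lambda\Big(1-\frac7{18}\zeta-\frac65\delta^2\Big).$$

Concavity gives $f(\phi_1)\ge1-\zeta/3$. Hence $\Lambda/2<\bar x<D(\phi_1)<1$.

**Lemma 6.** The following hold for small $\beta$, with constants independent of $\beta$ and of the equilibrium.

1. There are $N$ and $z>0$ such that, after any optimal raise, the price exceeds $\phi_1$ immediately or within $N$ moves with probability at least $z$.
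2. Fix $x\in(\Lambda/2,\bar x)$. There is $z'>0$ such that, from any history with $\phi\le\phi_1$, the price exceeds $\phi_1$ within $\exp((I(x)+o(1))/\beta)$ moves with probability at least $z'$.

*Proof.* (1) Let $P$ be the probability in question. Total revenue is at most $r$ while both prices are at most $\phi_1$. By (12) and Lemma 4(2)–(3),

$$\frac{\delta^2}{1-\delta^2}\le\frac{1+\delta}{1-\delta}\chi+\frac{2\delta^2(r+P)}{(1-\delta)^2}+2\delta\sum_{j\ge N}j\delta^j+o(1).$$

Condition (1) reads $(1+\delta)^2\chi\le\delta^2(1-3r)$. Since $(1+\delta)/(1-\delta)\le1.4$,

$$\frac{\delta^2}{1-\delta^2}-\frac{1+\delta}{1-\delta}\chi-\frac{2\delta^2r}{(1-\delta)^2}\ge\frac{\delta^2(3r-2.8r)}{1-\delta^2}>0.$$

Taking $N$ large therefore bounds $P$ away from zero.

(2) Fix a small $\gamma\in(0,\delta^2/4]$, and choose $N'$ with $\delta^{N'}\le\gamma$. Call an optimal cut from $\phi\le\phi_1$ to $\psi$ *quiet* if the probability of a raise in the next $N'$ moves is at most $\gamma$. We show that quiet cuts cannot be too small.

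After a quiet cut, $S(h\psi)\le\Pi(\psi)/(1-\delta)+3\gamma$. Subtracting (5), applied at $h\psi$, gives

$$W(h\psi)\le H(\psi)+\frac\delta{1-\delta}\Pi(\psi)+3\gamma+o(1).$$

Thus $V(h)\le2\Pi(\psi)+\gamma$ for small $\beta$. By (12), $\Lambda\psi\ge\Pi(\psi)\ge\delta^2/4$.

Lemma 4(1) gives $\psi q_\psi\ge L(\psi)-\delta W(h\psi)-o(1)$. We also have

$$\min\{1,D(\psi)\}\ge D(\phi_1)\ge\Lambda(1-\zeta/3),\qquad(D(\psi)-1)^+\le\Lambda\zeta/3.$$

Dividing by $\psi$, we obtain

$$q_\psi\ge\min\{1,D(\psi)\}-\delta(D(\psi)-1)^+-\frac{\delta^2\Lambda}{1-\delta}-\frac{4\Lambda\gamma}{\delta^2}\ge\bar x-\frac{4\Lambda\gamma}{\delta^2}.$$

Choose $\gamma$ so that the right side is at least $x$. By Lemma 3(2), each quiet cut lowers the price by at least $s=\exp(-(I(x)+o(1))/\beta)$.

Among the next $\lfloor\phi_1/s\rfloor+1$ moves, there is therefore a first one that is not a quiet cut. It is either a raise, or it is followed by a raise within $N'$ moves with probability above $\gamma$. Part 1 now gives the claim with $z'=\gamma z$. ∎

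**Proof of Theorem 1.** Concavity gives $\bar L(\phi)\ge\min\{\phi/\phi_m,1\}$. Part 1 then follows from Lemma 4(4) and (7).

Consider an optimal raise from $\phi$ to some $\psi>\phi_1$. By Lemma 4(4) and (6), $\phi$ is below $\phi_1$ by a fixed amount. Lemmas 2(2) and 5 give

$$V(h)=\frac{\delta^2\bar L(\psi)}{1-\delta^2}+o(1).$$

By (12), $\psi\ge\phi_m-o(1)$. So the restorations are exactly the upward crossings of $\phi_1$, and they have the stated form.

Call a maximal run of prices above $\phi_1$ a *descent*. Every move from such a price is a cut with loss $o(1)$. A cut from $\phi\ge\phi_m$ thus has $L(\psi)\ge1-o(1)$, so it lands at $\phi_m+o(1)$. Hence, for any fixed $\epsilon'>0$, at most one price in a descent exceeds $\phi_m+\epsilon'$.

Next, fix $b\in(\phi_1,\phi_h]$ with $f(b)>1/2$. A cut from $\phi\in(\phi_1,b]$ has $\psi q_\psi\ge\phi D(\phi)-o(1)$, so $q_\psi\ge D(b)-o(1)$. By Lemma 3(2), every descent satisfies

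$$\#\{t:p_t\in(\phi_1,b]\}\le\exp((J(b)+o(1))/\beta).\tag{13}$$

Taking $b=\min\{\phi_m+\epsilon',\phi_h\}$ with $\epsilon'$ small shows that descents are finite. By Lemma 6(2), each stay in $[0,\phi_1]$ is almost surely finite. Hence there are infinitely many restorations. ∎

**Proof of Theorem 2.** Since $2\delta^2\le\zeta$, we have $\bar x\ge\Lambda(1-\frac{89}{90}\zeta)>D(\phi_m)$. Choose $b<a$ in $(\max\{\phi_1,\phi_m-\epsilon\},\phi_m)$ with $D(b)<\bar x$. Each cycle $[\tau_n,\tau_{n+1})$ consists of a descent followed by a stay in $[0,\phi_1]$.

The descent starts with $\bar L(p_t)=1-o(1)$. While the price is at least $a$, each move lowers $\bar L$ by at most its loss. By Lemma 5, every cycle has length at least

$$\exp((J(a)-o(1))/\beta).\tag{14}$$

Now apply Lemma 6(2) with $x=D(b)$. Given the past, each stay in $[0,\phi_1]$ is stochastically dominated by $\exp((J(b)+o(1))/\beta)$ times a geometric variable with parameter $z'$. For fixed $\beta$, the conditional variances are therefore bounded. By the strong law for martingales, the average length of the first $n$ stays almost surely has upper limit at most $\exp((J(b)+o(1))/\beta)$.

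Combine this with (13), and add the at most one price per cycle above $\phi_m+\epsilon$. The average number of periods per cycle with $|p_t-\phi_m|>\epsilon$ then has upper limit at most $\exp((J(b)+o(1))/\beta)$. Dividing by (14) proves part 1, with $c=(J(a)-J(b))/2$.

For part 2, consider a period in which both prices are near $\phi_m$. By Lemma 5, the mover earns nearly $1$, so its rival earns nearly $0$. The total load is near $D(\phi_m)<1$, so the fraction served is near $f(\phi_m)$. The platforms alternate as movers, and part 2 follows from part 1 applied with a smaller $\epsilon$.

For part 3, let $a\uparrow\phi_m$ in (14) to get the lower bound. For the upper bound, apply (13) at $\min\{\phi_m+\epsilon',\phi_h\}$ with $\epsilon'$ small. Then add the one possible higher price and the stay in $[0,\phi_1]$. ∎

## Appendix C: Proofs related to Section 4

**Proof of Theorem 3.** Let $b=\phi_0$ in case 1, and let $b=\min\{\epsilon,\phi_m\}$ in case 2.

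In case 1, $A\le4.28\chi$ and $\chi\le(\Lambda-1)\phi_0\le\bar L(b)/5$. In case 2, $A=0$. In both cases $A<\bar L(b)$. By Lemma 4(4), there is a fixed $\eta>0$ such that raises are optimal only from prices below $b-\eta$.

*No optimal raise lands at a price $\psi\ge b$.* In case 1, such a raise earns $o(1)$ by Lemma 2(2), and it is followed by a cut. By (4) and Lemma 4(1),

$$W(h\psi)\le\delta\sup S+o(1)\le\frac\delta{1-\delta}+o(1).$$

The raise is thus worth at most $\delta^2/(1-\delta)+o(1)$. By Lemma 2(4), posting a maximizer of $H$ forever secures $\chi/(1-\delta)-o(1)$, which is larger.

In case 2, the rival's service probability is at least $f(b-\eta)(1-\mathcal U(1))$, which exceeds $f(b)$ for small $\beta$. The raise therefore earns exactly zero. A positive price at or just above the rival's earns strictly more, by continuity of the split.

*The price enters $[0,b)$.* Otherwise it decreases to a limit $p\ge b$. By continuity, the losses converge to $\bar L(p)-\mathcal M(p,p)\ge\bar L(b)/2$. But Lemma 4 bounds them by $\delta B+o(1)\le A/2+o(1)$, a contradiction.

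So the price enters $[0,b)$ and stays there. In case 1, (3) shows that the fraction served is then at least $f(\phi_0)-o(1)=\rho-o(1)$. ∎

**Proof of Corollary 1.** As $\rho\uparrow1$, both $\chi$ and $\omega$ tend to zero. This gives the first claim.

For the second, choose $\delta'>0$ with $(1+\delta')^2<(1+\eta)^2(1-6\delta')$. For small $\omega$, condition (1) then holds whenever $(1+\eta)\sqrt\chi\le\delta\le\delta'$. For $\delta'\le\delta\le\bar\delta$, the right side of (1) stays bounded away from zero, while its left side tends to zero. ∎

## Appendix D: Proofs related to Section 5

**Proof of Theorem 4.** (1) The quantity $\tilde{\mathcal U}(x)$ is the mean of a nonincreasing, nonconstant function of $n$ with values in $[0,1]$, under the weights $\mu_n(x)$. For $x'>x$, the ratio $\mu_n(x')/\mu_n(x)$ strictly decreases in $n$. Hence $\tilde{\mathcal U}$ is strictly increasing, and (2) holds with $\tilde{\mathcal U}$ in place of $\mathcal U$.

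For $\beta\le1$,

$$\mathcal U\le\tilde{\mathcal U}\le(1+\bar N\beta^{-\bar N})\,\mathcal U,\qquad\tilde{\mathcal U}(1)\le(1+\bar N)\,\mathcal U(1)=o(1).$$

So $\tilde{\mathcal U}$ satisfies Lemma 1(2), and the proof of Lemma 3 carries over.

Since $\rho\ge1$, all loads are at most one and $H=0$. For small $\beta$, any fixed price gap therefore sends all passengers to the cheaper platform. This gives Lemma 2(2). Parts 1 and 3 of that lemma follow as before, and part 4 is trivial. Appendix B uses the queues only through these lemmas and the unchanged formula for $q$, so it applies.

(2) Let $o(1)$ now refer to the limit in which both $\beta$ and the mesh of the grid vanish. Lemma 2 is unchanged, and it is immediate for Bertrand payoffs. Rounding the undercut down to the grid shows that $\kappa=o(1)$ still holds.

Lemma 4 and inequalities (10) and (11) therefore hold. They give Lemma 5 with the bound $o(1)$ in place of the exponential bound. Posting the grid price nearest to $\phi_m$ gives (12). This is all that is needed for Lemma 6(1), Theorem 1(1) and the stated form of the restorations.

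On a finite grid, every run of cuts is finite, so raises occur infinitely often. By Lemma 6(1) and the conditional Borel–Cantelli lemma, so do restorations. ∎
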